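\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}

\title{Defection-Free Collaboration among Any Number of Competitors\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider firms that train a model together while selling predictions in the same market. Werner, Karimireddy and Jordan gave an algorithm for two firms under which neither ever loses revenue and the Nash bargaining objective converges at rate $O(1/T)$. Their algorithm takes the bargaining solution as an input. We prove the rate $O(1/T^2)$ for any number of firms, under the same starting condition and without advance knowledge of the solution, and we show that no gradient-span scheme has a better rate. The proof rests on a hidden convexity: the revenue vectors attainable in a vertically differentiated oligopoly are described by a linear matrix inequality. For two firms we also remove the starting condition and determine the worst-case error up to an absolute constant.
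\end{abstract}

\section{Introduction}
A collaborative learning protocol works only as long as its participants choose to stay \cite{donahue,blum,han}. Keeping them is especially hard when they are competitors, since a firm can receive a better model and still lose money because its rival improved more. Werner, Karimireddy and Jordan \cite{werner} therefore ask for training that is \emph{defection-free}: no firm's market revenue may fall in any round. They also ask that the firms' model qualities converge to the Nash bargaining solution.

Their main theorem concerns two firms with a convex, $L$-smooth loss, and assumes that the weaker firm does not start above its bargaining quality. It bounds the error in the Nash objective after $T$ rounds by a constant times
\begin{equation}\label{eq:old}
\frac{R^2}{\sum_{t\le T}\alpha_t}+|\rho^*-\rho_T|.
\end{equation}
Here $R$ is the stronger firm's initial distance to a minimizer, $\alpha_t\le 1/L$ are its step sizes, and $\rho_T,\rho^*$ are the current and target quality ratios. With a suitably slowed schedule they obtain order $1/T$. The algorithm must be told the bargaining solution, which depends on the optimal loss. An extension to more firms is asserted in \cite{werner} but not proved. In this paper we improve the rate, remove the need to know the solution, and treat every number of firms.

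\paragraph{Motivating Example.} Suppose three vendors of diagnostic software train on their combined patient records. They do not know how accurate the final model will be. A natural plan is to bargain over the accuracy reached so far and to renegotiate as training continues. For two vendors we prove that this plan works. For three it can fail: an early agreement may give the weakest vendor a better model than the final agreement would, and a model cannot be taken back.

\paragraph{Our Contributions.} Let $n$ be the number of firms, $N$ the Nash objective, $N^*$ its optimal value, and $\Delta$ the amount by which collaboration can improve on the best initial quality.
\begin{enumerate}
\item We show that equilibrium revenues determine qualities, and that the top quality is a convex function of the revenues. It follows that the bargaining solution is unique, and we bound how fast it moves with the attainable quality (Propositions \ref{prop:convex}--\ref{prop:stable}).
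\item For every $n\ge2$, under the starting condition of \cite{werner}, we give a defection-free algorithm that never degrades a model and satisfies
\[
1-\frac{N_T}{N^*}\le \operatorname{poly}(n,1/\Delta)\,\frac{LR^2}{T^2}
\]
for all $T$ simultaneously (Theorem \ref{thm:main}). It needs only upper bounds on $L$ and $R$.
\item For $n=2$ we obtain absolute error at most $\Delta LR^2/(2(T+1)^2)$ from every starting point, measured against the best agreement that degrades no model. No bound on $R$ is needed, and the stronger firm is never slowed (Theorem \ref{thm:two}).
\item We show that the factor $LR^2/T^2$ is necessary in every market, and that the two-firm bound is tight up to an absolute constant (Theorem \ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}
The problem, the market model and the goal of reaching the Nash bargaining solution \cite{nash} without revenue loss all come from \cite{werner}. We know of no later improvement of \eqref{eq:old}. Han et al.\ \cite{han} prevent defections among clients who do not compete. Karimireddy et al.\ \cite{karimireddy} use models of deliberately unequal accuracy as incentives. Tsoy and Konstantinov \cite{tsoy} apply Nash bargaining to partial data sharing between competitors, and recent work treats Pareto optimality, strategyproofness and core stability of such sharing \cite{colin,tang}. These papers ask which exchange to make, whereas our constraint applies along the whole training path.

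The market is the classical model of vertical differentiation \cite{mussa,shaked,choi}; alliances in it are studied in \cite{gabszewicz}. The Nash solution need not be monotone when the feasible set grows \cite{kalai,chun}, which is the general form of the difficulty we face. From optimization we borrow Nesterov's accelerated method and his hard quadratic \cite{nesterov83,nesterov04,beck}, the convexity of matrix-fractional functions \cite{boyd}, and the interior-point technique of differentiating optimality conditions along a central path \cite{nn}.

\section{Collaborative Learning in an Oligopoly}
There are $n\ge2$ firms, ranked by the quality of the models they sell. As in \cite{werner}, collaboration preserves this ranking. We call firm $n$ the \emph{leader} and the others \emph{followers}.

\subsection{Model}\label{sec:model}
\subsubsection{Notation and assumptions}
\begin{enumerate}
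\item Firm $i$ has a loss $f(x;i)\ge0$ on a Euclidean parameter space. The shared loss is $f=\frac1n\sum_i f(\cdot\,;i)$, and model $x$ has quality $q(x)=1-f(x)$.
\item A \emph{profile} is a vector in $\cO=\{q\in\R^n:0<q_1<\dots<q_n\}$. With $q_0=0$, its gaps are $d_i=q_i-q_{i-1}$. We put $c_i=1/d_i$ and $c_{n+1}=0$. Vector inequalities are coordinatewise.
\item Firms simultaneously post prices $p_i\ge0$. Consumer types $\theta$ are uniform on $[0,1]$. Type $\theta$ picks $i\in\{0,\dots,n\}$ to maximize $\theta q_i-p_i$, where option $0$, with $p_0=0$, is to buy nothing. A firm's revenue is its price times the mass of its customers.
\end{enumerate}

\subsubsection{Equilibrium quantities}
The results of this subsection are proved in Appendix \ref{app:model}.

\begin{lemma}[Equilibrium prices and revenues]\label{lem:eq}
Each $q\in\cO$ has a unique pure price equilibrium, the solution of
\begin{equation}\label{eq:foc}
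2(c_i+c_{i+1})p_i=c_ip_{i-1}+c_{i+1}p_{i+1}\quad(i<n),\qquad 2c_np_n=c_np_{n-1}+1.
\end{equation}
The revenues $U_i(q)=(c_i+c_{i+1})p_i^2$ are homogeneous of degree one in $q$. Moreover $0<p_1<\dots<p_n$ and $U_i\le p_i\le d_i$.
\end{lemma}

The next proposition limits the harm that any change of qualities can do. It also shows that an improvement by the leader helps every firm.

\begin{prop}[Effect of qualities on revenues]\label{prop:elastic}
Regard $U_i$ as a function of the gaps. For every $i$,
\[
\sum_{j=1}^n\left|\frac{\partial\log U_i}{\partial\log d_j}\right|\le 4n,
\qquad
\frac{\partial\log U_i}{\partial\log d_n}\ge\frac{d_{n-1}}{2q_n}.
\]
\end{prop}

We now change coordinates from qualities to revenues.

\begin{definition}[Revenue cone]
For $u\in\R^n$ let $F_0(u)=0$ and $F_i(u)=2u_i-F_{i-1}(u)$. Let $M(u)$ be the symmetric tridiagonal matrix with $M_{ii}=u_i$ and $M_{i,i+1}=-F_i(u)$. Define
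\[
\cC=\{u: F_1(u),\dots,F_n(u)>0,\ M(u)\succ0\},\qquad
\Phi(u)=F_n(u)^2\,\bigl(M(u)^{-1}\bigr)_{nn}\quad(u\in\cC).
\]
\end{definition}
Since $F$ and $M$ are linear, $\cC$ is an open convex cone.

\begin{prop}[Hidden convexity]\label{prop:convex}
The map $U$ is a diffeomorphism from $\cO$ onto $\cC$, and $q_n=\Phi(U(q))$. The function $\Phi$ is smooth, convex and homogeneous of degree one.
\end{prop}

By a Schur complement, the revenues attainable with qualities at most $Q$ are thus the $u\in\cC$ satisfying
\[
\begin{pmatrix}M(u)&F_n(u)e_n\\ F_n(u)e_n^\top&Q\end{pmatrix}\succeq0,
\]
where $e_1,\dots,e_n$ is the standard basis.

\section{Collaboration Schemes}\label{sec:schemes}
\paragraph{Sharing protocol.} The firms exchange losses and gradients, directly or through a coordinator. In each round they evaluate one gradient of $f$. They may also evaluate $f$ itself, to select the models that they will sell. As in \cite{werner}, where the weaker firm is shown the stronger firm's parameters, firms follow the protocol and sell only the models assigned to them. We write $q^t$ for the profile on sale after round $t$.

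\begin{definition}
A scheme is \emph{defection-free} if $U(q^t)\ge U(q^{t-1})$ for all $t$. It is \emph{non-degrading} if $q^t\ge q^{t-1}$ for all $t$.
\end{definition}

\subsection{Notation and assumptions}
\begin{enumerate}
\item The loss $f$ is convex and $L$-smooth, with a minimizer $x^*$. We put $Q^*=q(x^*)\le1$.
\item The initial models $x_1^0,\dots,x_n^0$ have profile $q^0\in\cO$ and revenues $u^0=U(q^0)$. We assume $\Delta=Q^*-q_n^0>0$ and $\|x_n^0-x^*\|\le R$.
\item Our schemes run one shared optimizer from $x_n^0$. We write $y_t$ for the best of its iterates up to round $t$, including $x_n^0$, and $Q_t=q(y_t)$. Thus $Q_t$ is nondecreasing. A \emph{certificate} is a known number $\epsilon_t>0$ with $Q^*-Q_t\le\epsilon_t$.
\end{enumerate}
After $t$ gradient evaluations, the accelerated method with step $1/L$ has an iterate whose loss is within $2L\|x_n^0-x^*\|^2/(t+1)^2$ of the minimum (\cite{nesterov83}; see \cite[Theorem 4.4]{beck}). It therefore has the certificate
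\begin{equation}\label{eq:agd}
\epsilon_t=\frac{2LR^2}{(t+1)^2}.
\end{equation}

\section{Defection-Free Collaborative Learning}
We seek a single run that is defection-free, non-degrading, and meets an error bound at every round. The last requirement matters. If a final round were fixed in advance, the firms could keep selling their initial models until then and bargain once. We will see that such a bargain can make later convergence impossible.

\subsection{Nash bargaining}\label{sec:nash}
For a quality cap $Q>q_n^0$, the bargaining problem is
\begin{equation}\label{eq:nash}
\text{maximize}\quad N(q)=\prod_{i=1}^n\bigl(U_i(q)-u_i^0\bigr)
\quad\text{over } q\in\cO\text{ with } q_n\le Q,\ U(q)\ge u^0 .
\end{equation}
By Proposition \ref{prop:convex}, maximizing $\log N$ is a convex program in the revenues. The results of this subsection are proved in Appendix \ref{app:nash}.

\begin{prop}[Uniqueness and shape of the solution]\label{prop:shape}
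Problem \eqref{eq:nash} has a unique solution $\nu(Q)$. It is smooth in $Q$, it has $\nu_n(Q)=Q$, and its gains $g(Q)=U(\nu(Q))-u^0$ are positive. With $G=Q-q_n^0$, the profile $q=\nu(Q)$ satisfies
\[
\sum_i\frac{U_i}{g_i}\le\frac{nQ}{G},\qquad
q_1\ge\frac{G}{n^2},\qquad
\max_i\frac{q_i}{d_i}\le\frac{4n}3,\qquad
\frac{q_{n-1}}{d_{n-1}}\le\frac{11}3 .
\]
\end{prop}

The \emph{Nash bargaining solution} is $q^*=\nu(Q^*)$. A non-degrading scheme can converge to it only if $q^0\le q^*$. For $n=2$ this is exactly the hypothesis of \cite[Theorem 1]{werner}. The firms do not know $q^*$, but they can compute $\nu(Q_t)$, and the next result says that it is close.

\begin{prop}[Stability of the solution]\label{prop:stable}
For all $Q>q_n^0$ and all $i$,
\[
\left|\frac{d}{dQ}\log g_i(Q)\right|\le\frac{n}{Q-q_n^0},\qquad
\left|\frac{d}{dQ}\log \nu_i(Q)\right|\le\frac{2n^2}{Q-q_n^0}.
\]
\end{prop}

Call a profile a \emph{greedy agreement at $Q$} if it solves \eqref{eq:nash} under the additional constraint $q\ge q^0$. Adopting such an agreement during training is unsafe.

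\begin{prop}[Greedy agreements can overshoot]\label{prop:greedy}
There is a three-firm market with $q^0\le q^*$, and a cap $Q\in(q_3^0,Q^*)$, such that every greedy agreement at $Q$ has $q_1>q_1^*$.
\end{prop}

Algorithm \ref{alg} avoids this with two margins, both proportional to a tolerance $\delta$. Each follower aims slightly below its estimated bargaining quality, so it never passes the true one. The leader stays much further below. When $\delta$ is halved, the followers' adjustments may hurt some firms, but the leader's larger step raises every revenue by enough to cover the loss.

\begin{algorithm}[t]
\caption{Collaborative Learning with Shrinking Margins}\label{alg}
\textbf{Input:} models $x_i=x_i^0$, and an optimizer with certificates.
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Take one step of the optimizer and record $y_t$, $Q_t$, $\epsilon_t$.
\If{$\gamma$ is unset and $\epsilon_t\le Q_t-q_n^0$}
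\State $\gamma\gets Q_t-q_n^0$, \quad $K\gets 2000n^4/\gamma$, \quad $(K_1,\dots,K_n)\gets(1,\dots,1,K)$.
\State $\delta_0\gets\gamma/(22n^3(K+2))$, \quad $\delta\gets\delta_0$.
\EndIf
\While{$\gamma$ is set and $2n^2\epsilon_t\le\gamma\delta$}
\For{$i=1,\dots,n$}
\State $W_i\gets[\,\nu_i(Q_t)e^{-(K_i+1)\delta},\ \nu_i(Q_t)e^{-K_i\delta}\,]$.
\State If $q(x_i)<\min W_i$, replace $x_i$ by a point of the segment $[x_i,y_t]$ with quality in $W_i$.
\EndFor
\State \emph{Release} $x_1,\dots,x_n$ for sale simultaneously, then set $\delta\gets\delta/2$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

The required point of $[x_i,y_t]$ exists by continuity, since $q(y_t)=Q_t>\max W_i$. It is also cheap to find. On the segment $0\le f\le1$, so $\|\nabla f\|\le\sqrt{2L}$, and $W_i$ has length $\Omega(\gamma\delta/n^2)$ by Proposition \ref{prop:shape}. Bisection on a segment of length $\ell$ therefore takes $O(\log(2+n\ell\sqrt L/(\gamma\delta)))$ loss evaluations and no gradients. With \eqref{eq:agd}, the number of releases grows only logarithmically in the number of rounds.

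\subsection{Theory and analysis}\label{sec:theory}
The results of this subsection are proved in Appendix \ref{app:theory}. We begin with safety.

\begin{prop}[No loss of quality or revenue]\label{prop:safe}
If $q^0\le q^*$, then Algorithm \ref{alg} is defection-free and non-degrading.
\end{prop}

Our main theorem shows that the bargaining objective inherits the certified rate of the optimizer.

\begin{theorem}[Convergence rate for any number of firms]\label{thm:main}
Let $n\ge2$ and $q^0\le q^*$. There is an absolute constant $C$ such that Algorithm \ref{alg} satisfies $1-N(q^T)/N(q^*)\le Cn^9\epsilon_T/\Delta^3$ for every $T\ge1$. In particular, with the accelerated method, $q^T\to q^*$ and
\[
1-\frac{N(q^T)}{N(q^*)}\le\frac{2Cn^9}{\Delta^3}\cdot\frac{LR^2}{(T+1)^2}.
\]
\end{theorem}

The proof gives $C=1.5\cdot10^6$. We do not claim that the dependence on $n$ and $\Delta$ is sharp, and with these margins the first release comes only once the certificate is small. For two firms, both the margins and the wait can be dropped.

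\begin{theorem}[Two firms, from any starting point]\label{thm:two}
Let $n=2$ and let $q^0\in\cO$ be arbitrary. Put $\omega(q_2^0)=q^0$ and
\[
\omega(Q)=\bigl(\max\{q_1^0,\nu_1(Q)\},\,Q\bigr)\qquad(Q>q_2^0).
\]
Then $\omega(Q)$ is a greedy agreement at $Q$. The scheme $q^t=\omega(Q_t)$ is defection-free and non-degrading, and with the accelerated method
\[
N(\omega(Q^*))-N(q^T)\le\frac\Delta4(Q^*-Q_T)\le\frac{\Delta LR^2}{2(T+1)^2}.
\]
If $q^0\le q^*$, then $\omega(Q^*)=q^*$.
\end{theorem}

In this scheme the leader always sells $y_t$. The follower finds its model by an exact one-dimensional search on the segment from its current model to $y_t$. No certificate is used.

Next we show that the rate is optimal. In a \emph{gradient-span scheme}, every point at which a gradient is evaluated, and every model sold, lies in the linear span of the initial models and the gradients already obtained. Such a scheme may know $Q^*$ and may evaluate losses without limit. The class contains both of our accelerated schemes and the algorithm of \cite{werner}.

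\begin{theorem}[Lower bound]\label{thm:lower}
Fix $n\ge2$ and $q^0\in\cO$ with $\Delta=1-q_n^0>0$. Let $LR^2\ge4\Delta$ and $T\ge LR^2/\Delta$. There are losses and initial models as in Section \ref{sec:schemes}, with initial profile $q^0$ and $Q^*=1$, on which every defection-free gradient-span scheme satisfies, after $T$ gradient evaluations,
\[
1-\frac{N(q^T)}{N(q^*)}\ge\frac{3LR^2}{64(T+1)^2}.
\]
If $n=2$ and $q_1^0/q_2^0=(\sqrt{97}-9)/2$, then $q^0\le q^*$ and also $N(q^*)-N(q^T)\ge c\Delta LR^2/(T+1)^2$ for an absolute constant $c>0$.
\end{theorem}

Finally, the condition $q^0\le q^*$ comes only from the ban on degrading models. Without that ban, every market can reach its bargaining solution with no defections.

\begin{prop}[Any starting point when degradation is allowed]\label{prop:free}
Suppose that in round $t$ each firm may be assigned a model of any quality in $(0,Q_t]$. For every $n\ge2$ and $q^0\in\cO$ there is a defection-free scheme, using only $q^0$ and the values $Q_t,\epsilon_t$ seen so far, such that
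\[
\Bigl(1-\frac{2n\epsilon_T}{\Delta}\Bigr)g_i(Q^*)\le U_i(q^T)-u_i^0\le g_i(Q^*)\qquad\text{for all } i \text{ and } T\ge1.
\]
\end{prop}

\appendix
\section{Proofs}
\subsection{Proofs for Section \ref{sec:model}}\label{app:model}
With $e_0=0$, let
\[
J=\sum_{j=1}^nc_j(e_j-e_{j-1})(e_j-e_{j-1})^\top .
\]
This matrix is positive definite and tridiagonal, with $J_{ii}=c_i+c_{i+1}$ and $J_{i,i+1}=-c_{i+1}$. Since $c_jd_j=1$, it satisfies $Jq=e_n$.

\begin{proof}[Proof of Lemma \ref{lem:eq}]
We first show that every firm has positive revenue in any equilibrium. Suppose $p_j>0$ for all $j>i$, and choose $\bar\theta\in(0,1]$ with $\bar\theta q_j<p_j$ for these $j$. At price $\bar\theta d_i/2$, firm $i$ would sell to all types in $(\bar\theta/2,\bar\theta]$. So its equilibrium revenue and price are positive, and the claim follows by downward induction.

Put $\theta_i=c_i(p_i-p_{i-1})$ and $\theta_{n+1}=1$. All prices and demands are positive exactly when $0<\theta_1<\dots<\theta_{n+1}$. In that open region firm $i$ has demand $D_i=\theta_{i+1}-\theta_i$. Its first-order condition is $D_i=(c_i+c_{i+1})p_i$, which is \eqref{eq:foc}. This system reads $Ap=e_n$ with $A=J+\diag(J)\succ0$. By Cramer's rule its unique solution is
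\begin{equation}\label{eq:cramer}
p_i=c_{i+1}\cdots c_n\,\frac{\det A_{i-1}}{\det A}>0,
\end{equation}
where $A_k$ is the leading $k\times k$ block and $\det A_0=1$.

Conversely, this solution has $\theta_1>0$ and $\theta_{i+1}-\theta_i=(c_i+c_{i+1})p_i>0$. If firm $i$ deviates to price $s$, its demand is the positive part of
\[
\min\Bigl\{1,\min_{j>i}\frac{p_j-s}{q_j-q_i}\Bigr\}-\max_{0\le j<i}\frac{s-p_j}{q_i-q_j},
\]
a concave function of $s$. Its revenue is therefore log-concave on the interval where it is positive, and the stationary point $s=p_i$ is a global maximum.

Homogeneity follows from \eqref{eq:cramer}. Prices increase with $i$ because $\theta_i>0$. Finally, $c_ip_i\le D_i\le1$ gives $U_i\le p_i\le d_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:elastic}]
The matrix $A$ is a sum of terms $c_jvv^\top$ with constant vectors $v$. By the Cauchy--Binet formula its principal minors are homogeneous polynomials in $c$ with nonnegative coefficients. By \eqref{eq:cramer}, $U_i$ is a ratio of two such polynomials, of degrees $2n-1$ and $2n$. For such a polynomial of degree $k$, the derivatives of its logarithm with respect to the $\log c_j$ are nonnegative and sum to $k$. This proves the first bound.

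Now vary $d_n$ alone. The first $n-2$ equations of \eqref{eq:foc} determine the ratios of $p_1,\dots,p_{n-1}$ and do not involve $d_n$. So $\beta=c_{n-1}(2-p_{n-2}/p_{n-1})\in(0,2c_{n-1}]$ is constant. With $s=\beta d_n$, the last two equations give
\[
p_{n-1}=\frac{d_n}{3+2s},\qquad p_n=\frac{d_n(2+s)}{3+2s}.
\]
Hence $\partial\log U_i/\partial\log d_n$ equals
\[
\frac6{3+2s}\ \ (i\le n-2),\qquad
\frac6{3+2s}-\frac1{1+c_{n-1}d_n}\ \ (i=n-1),\qquad
1-\frac{2s}{(2+s)(3+2s)}\ \ (i=n).
\]
Each is at least $2/(3+2s)$; for the second, use $1+c_{n-1}d_n\ge1+s/2\ge(3+2s)/4$. Since $s\le2d_n/d_{n-1}$, we have $2/(3+2s)\ge 2d_{n-1}/(3d_{n-1}+4d_n)\ge d_{n-1}/(2q_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Let $u=U(q)$ and $P=\diag(p)$. Multiplying the $i$th equation of \eqref{eq:foc} by $p_i$ and using induction gives $F_i=c_{i+1}p_ip_{i+1}$ for $i<n$, and $F_n=p_n$. Thus
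\begin{equation}\label{eq:factor}
M(u)=PJP,\qquad F_n(u)=p_n,
\end{equation}
and $u\in\cC$.

Conversely, let $u\in\cC$. Completing squares from the last variable gives a unique representation
\[
w^\top M(u)w=E_1w_1^2+\sum_{i=2}^nE_i(w_i-r_iw_{i-1})^2,
\]
namely $E_n=u_n$, $r_i=F_{i-1}/E_i$ and $E_{i-1}=u_{i-1}-F_{i-1}^2/E_i$. All $E_i$ are positive because $M(u)\succ0$, and hence so are all $r_i$. For any positive vectors $p$ and $c$,
\[
w^\top PJPw=c_1p_1^2w_1^2+\sum_{i=2}^nc_ip_i^2\Bigl(w_i-\frac{p_{i-1}}{p_i}w_{i-1}\Bigr)^2 .
\]
So \eqref{eq:factor} has exactly one positive solution $(p,c)$. It is given by $p_n=F_n$, $p_{i-1}=r_ip_i$ and $c_i=E_i/p_i^2$, and is smooth in $u$. For this solution the identities $2u_i=F_{i-1}+F_i$ are the equations \eqref{eq:foc}. Hence the profile with gaps $1/c_i$ is the unique profile with revenues $u$.

Put $z_i=q_i/p_i$. From \eqref{eq:factor} and $Jq=e_n$,
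\begin{equation}\label{eq:z}
Mz=F_ne_n .
\end{equation}
Therefore $\Phi(u)=F_nz_n=q_n$. Finally,
\[
\Phi(u)=\max_{w\in\R^n}\bigl\{2F_n(u)w_n-w^\top M(u)w\bigr\}
\]
is a maximum of linear functions of $u$, so it is convex and homogeneous of degree one.
\end{proof}

We will need the derivatives of $\Phi$. Let $\dot z$ be the derivative of $z$ as $u$ moves in a direction $v$. By \eqref{eq:z}, $M\dot z=F_n(v)e_n-M(v)z$, and so
\begin{equation}\label{eq:derivs}
\nabla\Phi(u)^\top v=2F_n(v)z_n-z^\top M(v)z,\qquad
v^\top\nabla^2\Phi(u)\,v=2\dot z^\top M(u)\dot z .
\end{equation}

\subsection{Proofs for Section \ref{sec:nash}}\label{app:nash}
\begin{proof}[Proof of Proposition \ref{prop:shape}]
\emph{Existence and uniqueness.} Feasible profiles have $d_i\ge U_i\ge u_i^0>0$, so the feasible set is compact. The profile $(Q/q_n^0)q^0$ has $N>0$, so a maximizer exists and has positive gains. It has $q_n=Q$, since otherwise scaling it up would increase $N$. Its revenue vector maximizes the strictly concave function $\sum_i\log(u_i-u_i^0)$ over the convex set $\{u\in\cC:u>u^0,\ \Phi(u)\le Q\}$, so it is unique.

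Write $\Phi_i=\partial\Phi/\partial u_i$. Euler's identity gives $\sum_iu_i\Phi_i=Q>0$. So $\nabla\Phi\ne0$, and there is $\lambda>0$ with
\begin{equation}\label{eq:kkt}
\Phi_i(u)=\frac{\lambda}{g_i}\quad(1\le i\le n),\qquad\Phi(u)=Q .
\end{equation}
By convexity these conditions are also sufficient. Their Jacobian in $(u,\lambda)$ is the positive definite matrix $\nabla^2\Phi+\lambda\diag(g_i^{-2})$, bordered by nonzero multiples of $\nabla\Phi$ and a zero corner. It is nonsingular, so the solution is smooth in $Q$. Euler's identity and convexity give
\begin{equation}\label{eq:lambda}
\lambda\sum_i\frac{u_i}{g_i}=Q,\qquad
n\lambda=\nabla\Phi(u)^\top(u-u^0)\ge\Phi(u)-\Phi(u^0)=G .
\end{equation}
This proves the first of the four bounds.

\emph{The gaps.} Put $z_{n+1}=1$ and
\[
a_i=\frac{z_i}{z_{i+1}},\qquad b_i=2-\frac1{a_i},\qquad \sigma_i=c_iq_{i-1}.
\]
Then $\sigma_1=\sigma_{n+1}=0$, and $q_i/d_i=1+\sigma_i$ for $i\le n$. Substituting $p_i=q_i/z_i$ in \eqref{eq:foc} gives
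\begin{equation}\label{eq:ratios}
a_1=2,\qquad (1+\sigma_{i+1})(a_i-2)=\sigma_ib_{i-1}\quad(2\le i\le n).
\end{equation}
By induction $a_i\ge2$ and $3/2\le b_i<2$ for all $i$.

For $i<n$ and $v=e_i+e_{i+1}$ we have $F_i(v)=2$ and $F_j(v)=0$ for $j\ne i$. The same holds for $i=n$ and $v=e_n$. So \eqref{eq:derivs} gives
\begin{equation}\label{eq:pairs}
\Phi_i+\Phi_{i+1}=4z_iz_{i+1}-z_i^2-z_{i+1}^2\quad(i<n),\qquad \Phi_n=4z_n-z_n^2 .
\end{equation}
These quantities are positive by \eqref{eq:kkt}. That is, $a_i-2<b_i$ for $i<n$, and $a_n-2<2$. Now \eqref{eq:ratios} gives $\sigma_ib_{i-1}\le2+\sigma_{i+1}b_i$ for $2\le i\le n$. Iterating and using $b_{i-1}\ge3/2$,
\[
\sigma_i\le\tfrac43(n-i+1)\qquad(2\le i\le n).
\]
Together with $\sigma_1=0$, this proves both bounds on $q_i/d_i$.

\emph{The lowest quality.} By \eqref{eq:kkt}, \eqref{eq:pairs} and $z_1=2z_2$,
\begin{equation}\label{eq:q1}
\lambda=g_1\Phi_1\le u_1(\Phi_1+\Phi_2)=\tfrac34u_1z_1^2=\tfrac34(1+\sigma_2)q_1\le nq_1 .
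\end{equation}
With \eqref{eq:lambda} this gives $q_1\ge G/n^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Dots denote derivatives in $Q$ along $q=\nu(Q)$. Let $H=\nabla^2\Phi(u)$ and $\eta_i=\dot u_i/g_i$. Differentiating \eqref{eq:kkt},
\[
(H\dot u)_i=\frac{\dot\lambda-\lambda\eta_i}{g_i},\qquad\lambda\sum_i\eta_i=1 .
\]
Homogeneity gives $Hu=0$, so $\sum_i(u_i/g_i)(\dot\lambda-\lambda\eta_i)=0$. Thus $\dot\lambda/\lambda$ is a weighted average of the $\eta_i$, and is at most $\|\eta\|_2$. Therefore
\[
0\le\dot u^\top H\dot u=\frac{\dot\lambda}{\lambda}-\lambda\|\eta\|_2^2\le\|\eta\|_2-\lambda\|\eta\|_2^2 ,
\]
which implies
\begin{equation}\label{eq:energy}
\|\eta\|_2\le\frac1\lambda,\qquad \dot u^\top H\dot u\le\frac1{4\lambda}.
\end{equation}
With \eqref{eq:lambda}, the first inequality proves the claim about $g_i$.

For the qualities we use the identity
\begin{equation}\label{eq:recip}
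\frac1{q_i}=\sum_{j=i}^n\frac1{F_jz_jz_{j+1}} .
\end{equation}
It holds because the $j$th term is $1/q_j-1/q_{j+1}$ for $j<n$ and $1/q_n$ for $j=n$. We bound the logarithmic derivatives of $F_j$ and $z_j$ in turn.

For $j\ge2$, row $j$ of \eqref{eq:z} reads $F_j(z_j-2z_{j+1})=F_{j-1}(2z_{j-1}-z_j)$. Since $z_{j-1}\ge2z_j$, this gives $F_j\ge3F_{j-1}$, which also holds for $j=1$. By \eqref{eq:energy}, $|\dot u_j|\le u_j/\lambda$. Starting from $F_0=0$, induction then gives $|\dot F_j|\le2F_j/\lambda$, because
\[
|\dot F_j|\le2|\dot u_j|+|\dot F_{j-1}|\le\frac{(F_j+F_{j-1})+2F_{j-1}}{\lambda}\le\frac{2F_j}\lambda .
\]

Next let $w=P\dot z$ and $w_0=0$. By \eqref{eq:factor}, \eqref{eq:derivs} and \eqref{eq:energy},
\[
\sum_k\frac{(w_k-w_{k-1})^2}{d_k}=\dot z^\top M\dot z\le\frac1{8\lambda}.
\]
Cauchy--Schwarz gives $w_j^2\le q_j/(8\lambda)$. Using \eqref{eq:q1},
\[
\frac{|\dot z_j|}{z_j}=\frac{|w_j|}{q_j}\le\frac1{\sqrt{8\lambda q_1}}\le\frac{\sqrt{n/8}}{\lambda}.
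\]
Every term of \eqref{eq:recip} is positive, and its logarithmic derivative is at most $(2+\sqrt{n/2})/\lambda\le2n/\lambda$ in absolute value. The same is therefore true of the sum, and \eqref{eq:lambda} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:greedy}]
Take $Q^*=1$. On $\{q\in\cO:q_3\le1\}$ the positive superlevel sets of $\Pi=U_1U_2U_3$ are compact, since $U_i\le d_i\le1$. So $\Pi$ has a maximizer $\bar q$, which is unique by Proposition \ref{prop:convex}. Fix $\alpha\in(\bar q_1,\bar q_2)$, and for small $\varepsilon>0$ let
\[
q^0=(\varepsilon,\alpha,\alpha+\varepsilon^2),\qquad Q=\alpha+\varepsilon .
\]
By Lemma \ref{lem:eq} all prices and revenues are at most $d_3$, so $u_i^0\le\varepsilon^2$. As $\varepsilon\to0$ we have $\Pi(q^*)\ge N(q^*)\ge N(\bar q)\to\Pi(\bar q)$, and hence $q^*\to\bar q$. In particular $q^0\le q^*$ for small $\varepsilon$.

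At the profile $(\alpha-\varepsilon,\alpha,\alpha+\varepsilon)$, the equations \eqref{eq:foc} become
\[
(2+O(\varepsilon))p_1=p_2,\qquad 4p_2=p_1+p_3,\qquad 2p_3=p_2+\varepsilon .
\]
So $p=\frac{\varepsilon}{12}(1,2,7)+O(\varepsilon^2)$ and each revenue has order $\varepsilon$. A greedy agreement at $Q$ therefore has $N=\Omega(\varepsilon^3)$.

On the other hand, a greedy agreement has $d_3\le\varepsilon$. Hence $p_2,U_2,U_3\le\varepsilon$, and the first equation of \eqref{eq:foc} gives $U_1=c_2^2p_2^2/(4(c_1+c_2))\le\varepsilon^2/d_2$. Thus $N\le\varepsilon^4/d_2$, which forces $d_2=O(\varepsilon)$. So $q_1\ge\alpha-O(\varepsilon)$, and this exceeds $q_1^*$ for small $\varepsilon$.
\end{proof}

\subsection{Proofs for Section \ref{sec:theory}}\label{app:theory}
\begin{proof}[Proof of Proposition \ref{prop:safe}]
The algorithm replaces a model only by a better one, so it is non-degrading. When $\gamma$ is set we have $\gamma\le\Delta\le\gamma+\epsilon_t$, so $\Delta/2\le\gamma\le\Delta\le1$. We use the coordinates $\xi_i=\log(q_i^*/q_i)$.

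\paragraph{Step 1: Location of a release.} We claim that a release with tolerance $\delta$ satisfies
\begin{equation}\label{eq:where}
0\le\xi_i\le3\delta\quad(i<n),\qquad K\delta\le\xi_n\le(K+2)\delta .
\end{equation}
By Proposition \ref{prop:stable} on $[Q_t,Q^*]$ and the loop condition,
\[
\bigl|\log(\nu_i(Q_t)/q_i^*)\bigr|\le2n^2\epsilon_t/\gamma\le\delta .
\]
Also $\nu_n(Q_t)\le q_n^*$. So every point of $W_i$ satisfies \eqref{eq:where}, which settles the claim for firms that move.

A firm that does not move has quality at least $\min W_i$, so it satisfies the upper bound on $\xi_i$. After the first release, it inherits the lower bound from the previous release. At the first release the lower bound holds because $q^0\le q^*$ and $\log(Q^*/q_n^0)\ge\Delta\ge K\delta_0$.

\paragraph{Step 2: Revenues near $q^*$.} All releases lie in the box $B=\{\xi:0\le\xi_i\le\tau\}$, where $\tau=(K+2)\delta_0=\gamma/(22n^3)\le3/(8n)$. Let $d_i^*$ be the gaps of $q^*$. On $B$, Proposition \ref{prop:shape} gives
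\[
d_i\ge d_i^*-\tau q_i^*\ge d_i^*/2,\qquad q_i/d_i\le8n/3 .
\]
In particular every point of $B$ is a profile. Along any path in $B$ we have $|\dot d_i|\le2q_i\|\dot\xi\|_\infty$, so $|\dot d_i|/d_i\le\frac{16}3n\|\dot\xi\|_\infty$. By Proposition \ref{prop:elastic},
\begin{equation}\label{eq:lip}
|\log U_i(\xi)-\log U_i(\xi')|\le22n^2\|\xi-\xi'\|_\infty\qquad(\xi,\xi'\in B).
\end{equation}
Propositions \ref{prop:elastic} and \ref{prop:shape}, with $d_n\le1$, also give on $B$
\begin{equation}\label{eq:lift}
-\frac{\partial\log U_i}{\partial\xi_n}
=\frac{q_n}{d_n}\,\frac{\partial\log U_i}{\partial\log d_n}
\ge\frac{d_{n-1}}{2d_n}\ge\frac{d^*_{n-1}}4\ge\frac{3q_1^*}{44}\ge\frac{\gamma}{15n^2}.
\end{equation}

\paragraph{Step 3: The first release.} Write $u^*=U(q^*)$ and $g^*=g(Q^*)$. By \eqref{eq:where} and \eqref{eq:lip}, any release with tolerance $\delta$ has
\[
U_i\ge u_i^*\bigl(1-22n^2(K+2)\delta\bigr)=u_i^*\Bigl(1-\frac{\gamma\delta}{n\delta_0}\Bigr).
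\]
Put $\kappa_i=\frac{u_i^*}{g_i^*}\cdot\frac{\gamma\delta}{n\delta_0}$. Proposition \ref{prop:shape} gives $\sum_iu_i^*/g_i^*\le n/\Delta$, so
\begin{equation}\label{eq:gain}
\frac{U_i-u_i^0}{g_i^*}\ge1-\kappa_i,\qquad\sum_i\kappa_i\le\frac{\delta}{\delta_0}\le1 .
\end{equation}
In particular $U\ge u^0$, so no firm loses revenue at the first release.

\paragraph{Step 4: Later releases.} Consider consecutive releases, with tolerances $\delta$ and $\delta/2$. By \eqref{eq:where}, $\xi_n$ falls by at least $(K/2-1)\delta$, and every other coordinate changes by at most $3\delta$. Change $\xi_n$ first and then the others; this path stays in $B$. By \eqref{eq:lift} and \eqref{eq:lip}, each $\log U_i$ increases by at least
\[
\Bigl(\frac K2-1\Bigr)\frac{\gamma\delta}{15n^2}-66n^2\delta\ge\Bigl(\frac{999}{15}-66\Bigr)n^2\delta>0 .
\]
Revenues do not change between releases, so the algorithm is defection-free.
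\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $\gamma$ is unset at the end of round $T$. Then $\epsilon_T>Q_T-q_n^0\ge\Delta-\epsilon_T$, so $\epsilon_T>\Delta/2$. The claimed bound then exceeds $1$, and it holds because $N(q^T)=0$.

Otherwise let $\delta$ be the tolerance at the end of round $T$. The loop has stopped, so $\delta<2n^2\epsilon_T/\gamma$. If a release has occurred, the last one had tolerance $2\delta$. Then \eqref{eq:gain} and $\prod_i(1-\kappa_i)\ge1-\sum_i\kappa_i$ give $1-N(q^T)/N(q^*)\le2\delta/\delta_0$. If none has occurred, the same inequality holds because $\delta=\delta_0$. Using $K+2\le2001n^4/\gamma$ and $\gamma\ge\Delta/2$,
\[
1-\frac{N(q^T)}{N(q^*)}\le\frac{4n^2\epsilon_T}{\gamma}\cdot\frac{22\cdot2001\,n^7}{\gamma^2}\le1.5\cdot10^6\,\frac{n^9\epsilon_T}{\Delta^3}.
\]
Now substitute \eqref{eq:agd}. Since $\epsilon_t\to0$, there are infinitely many releases, and \eqref{eq:where} gives $q^T\to q^*$.
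\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\rho=q_1/q_2$, $\rho_0=q_1^0/q_2^0$ and $h(\rho)=4(1-\rho)/(4-\rho)^2$. Lemma \ref{lem:eq} gives the known formulas \cite{choi,werner} $U_2=q_2h(\rho)$ and $U_1=\rho U_2/4$. With $\partial_j=\partial/\partial q_j$,
\begin{equation}\label{eq:partials}
\begin{aligned}
\partial_1U_1&=\frac{4-7\rho}{(4-\rho)^3},&\qquad \partial_2U_1&=\frac{\rho^2(2+\rho)}{(4-\rho)^3},\\
\partial_1U_2&=-\frac{4(2+\rho)}{(4-\rho)^3},&\qquad \partial_2U_2&=\frac{4(4-3\rho+2\rho^2)}{(4-\rho)^3}.
\end{aligned}
\end{equation}
The two functions on the left have $\rho$-derivatives $-(16+14\rho)/(4-\rho)^4$ and $-(40+8\rho)/(4-\rho)^4$. So both revenues are concave in $q_1$. By homogeneity, the two functions on the right have $-\rho$ times these derivatives, so they increase in $\rho$. Hence $0<\partial_2U_1\le\frac19$ and $0<\partial_2U_2\le\frac49$.

\paragraph{Step 1: $\omega(Q)$ is a greedy agreement.} Raising $q_2$ helps both firms, so we may fix $q_2=Q$. The values of $q_1$ at which both gains are positive form an interval containing $q_1^0$. On it $\log N$ is concave, with its maximum at $\nu_1(Q)$. Its maximum over $q_1\ge q_1^0$ is therefore at $\max\{q_1^0,\nu_1(Q)\}$.

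\paragraph{Step 2: Revenues increase along $\nu$.} At $\nu(Q)$, the condition $\partial_1N=0$ reads $(4-7\rho)g_2=4(2+\rho)g_1$. In particular $\rho<4/7$. Put $s=g_2/u_2^0>0$, so that $4g_1=u_2^0((1+s)\rho-\rho_0)$. The condition becomes
\begin{equation}\label{eq:rho}
\rho+s\,m(\rho)=\rho_0,\qquad m(\rho)=\rho-\frac{4-7\rho}{2+\rho},\qquad m'(\rho)=1+\frac{18}{(2+\rho)^2}.
\end{equation}
The function $m$ vanishes at $\bar\rho=(\sqrt{97}-9)/2$. For each $s>0$, equation \eqref{eq:rho} has a unique solution $\rho(s)\in(0,1)$. It lies between $\rho_0$ and $\bar\rho$, and $\rho'(s)=-m/(1+sm')$.

Since $Q=u_2^0(1+s)/h(\rho(s))$, the continuous map $Q\mapsto s$ is injective. It tends to infinity with $Q$, because $h(\rho)\ge h(4/7)$. So it is increasing, and $U_2=u_2^0(1+s)$ increases along $\nu$. So does $U_1=u_2^0(1+s)\rho/4$, because $m<\rho$ and $m'>1$ give
\[
\frac{d}{ds}\bigl[(1+s)\rho\bigr]=\rho-\frac{1+s}{1+sm'}\,m>0 .
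\]

\paragraph{Step 3: The follower's quality.} We have $\nu_1=u_2^0(1+s)\rho/h(\rho)$. Differentiating its logarithm shows that $d\nu_1/ds$ has the sign of
\begin{equation}\label{eq:sign}
\Bigl(1+\frac{s}{1+s}\cdot\frac{18}{(2+\rho)^2}\Bigr)-\Bigl(1+\frac{\rho(2+\rho)}{(1-\rho)(4-\rho)}\Bigr)\frac{m(\rho)}{\rho}.
\end{equation}
If $\rho_0\le\bar\rho$, then $m\le0$ and \eqref{eq:sign} is positive. If $\rho_0>\bar\rho$, then $m>0$ and $\rho$ decreases in $s$. In that case the first bracket increases in $s$. The second bracket and $m/\rho=1-\frac{4-7\rho}{\rho(2+\rho)}$ are positive and increasing in $\rho$ on $(\bar\rho,4/7)$, so their product decreases in $s$. Thus \eqref{eq:sign} increases in $s$. In both cases $\nu_1(Q)$ decreases on a possibly empty initial interval and increases afterwards.

Since $U_2(\nu(Q))>u_2^0$ and $\partial_1U_2<0$, we have $\limsup_{Q\downarrow q_2^0}\nu_1(Q)\le q_1^0$. Also $\nu_1(Q)\ge Q\min\{\rho_0,\bar\rho\}\to\infty$. So there is $Q_c\ge q_2^0$ such that $\omega(Q)=(q_1^0,Q)$ for $Q\le Q_c$, while $\omega(Q)=\nu(Q)$ with $\nu_1$ increasing for $Q>Q_c$. The path $\omega$ is continuous and nondecreasing. Both revenues increase along its first piece by \eqref{eq:partials}, and along its second piece by Step 2. As $Q_t$ is nondecreasing, the scheme is non-degrading and defection-free.

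\paragraph{Step 4: The rate.} On the first piece $q_1$ is constant, and on the second $\partial_1N=0$. So on both, with $\tilde g=U(\omega(Q))-u^0$,
\[
\frac{d}{dQ}N(\omega(Q))=\tilde g_1\,\partial_2U_2+\tilde g_2\,\partial_2U_1\le\tfrac49(\tilde g_1+\tilde g_2).
\]
By \eqref{eq:partials}, $\partial_1(U_1+U_2)<0$ and $\partial_2(U_1+U_2)\le\frac59$. Hence $\tilde g_1+\tilde g_2\le\frac59\Delta$ for $Q\le Q^*$, and the derivative is at most $\frac{20}{81}\Delta<\frac\Delta4$. Integrate from $Q_T$ to $Q^*$ and apply \eqref{eq:agd}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use Nesterov's quadratic \cite[Section 2.1.2]{nesterov04}, with one more coordinate to set the initial qualities. Let $m=2T+1$ and $a^2=3R^2/(4(T+1))$. For $w\in\R^m$ put
\[
\phi(w)=\frac L8\Bigl(w_1^2+\sum_{j=1}^{m-1}(w_j-w_{j+1})^2+w_m^2\Bigr)-\frac{La}4w_1 .
\]
This function is convex and $L$-smooth. Among vectors supported on the first $k\le m$ coordinates, its minimizer is $w_j=a(1-\frac j{k+1})$ for $j\le k$, with value $-\frac{La^2}8\cdot\frac k{k+1}$. In particular its global minimizer has squared norm at most $a^2(m+1)/3=R^2/2$.

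Give every firm the loss $f(s,w)=\frac L2s^2+\phi(w)-\min\phi$, so that $Q^*=1$. By the assumption on $T$, we have $f(0,0)\le La^2/8\le\Delta$. So we can choose $x_i^0=(s_i,0)$ with $f(x_i^0)=1-q_i^0$. Then $s_n^2\le2\Delta/L\le R^2/2$, and $\|x_n^0-x^*\|\le R$.

If $w$ is supported on the first $k$ coordinates, then $\nabla\phi(w)$ is supported on the first $k+1$. After $T$ gradient evaluations, every model sold therefore has loss at least
\[
\varepsilon=\frac{La^2}8\Bigl(\frac1{T+1}-\frac1{2T+2}\Bigr)=\frac{3LR^2}{64(T+1)^2}.
\]
A defection-free scheme has $U(q^T)\ge u^0$, so $q^T/(1-\varepsilon)$ is feasible for \eqref{eq:nash} with $Q=1$. By homogeneity $N(q^*)\ge(1-\varepsilon)^{-n}N(q^T)$, which gives the first claim.

For the second, $\rho_0=\bar\rho$, so \eqref{eq:rho} gives $\nu(Q)=(\bar\rho Q,Q)$ for every $Q$. Hence $q^0\le q^*$ and $N(\nu(Q))=c'(Q-q_2^0)^2$, where $c'=\bar\rho\,h(\bar\rho)^2/4$. Since $\varepsilon<\Delta$,
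\[
N(q^*)-N(q^T)\ge c'\bigl(\Delta^2-(\Delta-\varepsilon)^2\bigr)\ge c'\Delta\varepsilon . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Let $G_t=Q_t-q_n^0$ and $\bar G_t=\min_{1\le s\le t}(G_s+\epsilon_s)$. Then $G_t$ is nondecreasing, $\bar G_t$ is nonincreasing, and $G_t\le\Delta\le\bar G_t\le G_t+\epsilon_t$. Put $u^t=u^0$ while $G_t=0$, and otherwise
\[
u^t=u^0+(G_t/\bar G_t)^n\,g(Q_t).
\]
This is a convex combination of $u^0$ and $U(\nu(Q_t))$. By Proposition \ref{prop:convex} it is the revenue vector of a profile $q^t$ with $q_n^t\le Q_t$, which the scheme sells.

By Proposition \ref{prop:stable}, $(Q-q_n^0)^ng_i(Q)$ is nondecreasing in $Q$. So $u^t$ is nondecreasing in $t$, and $u_i^t-u_i^0\le(\Delta/\bar G_t)^ng_i(Q^*)\le g_i(Q^*)$. By the same proposition, $(Q-q_n^0)^{-n}g_i(Q)$ is nonincreasing. Hence, by Bernoulli's inequality,
\[
\frac{u_i^t-u_i^0}{g_i(Q^*)}\ge\Bigl(\frac{G_t}{\bar G_t}\Bigr)^n\Bigl(\frac{G_t}{\Delta}\Bigr)^n\ge\Bigl(\frac{G_t}{\bar G_t}\Bigr)^{2n}\ge1-\frac{2n\epsilon_t}{\Delta}. \qedhere
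\]
\end{proof}

\end{document}
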